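\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtcbtheorem[number within=section]{theorem}{Theorem}
{colback=gray!5,colframe=gray!70,boxrule=0.5pt,fonttitle=\bfseries}{thm}
\newtcbtheorem[number within=section]{proposition}{Proposition}
{colback=gray!3,colframe=gray!35,boxrule=0.4pt,fonttitle=\bfseries,coltitle=black}{prop}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Lb}{\overline{\Lambda}}

\title{RL-IF by Absorption: A Short Proof of the Accumulated Gap Bound for Online Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online reinforcement learning (RL), a training sample affects the final policy through later gradient steps and through the data that later policies collect. The RL-IF estimator of Liu et al.\ tracks both effects, and their main theorem bounds the relative cost of dropping the second over $H$ rounds by $e^\alpha H^\alpha-1$. The original proof estimates products of Jacobians from above and from below, divides the estimates, and then simplifies the quotient. We replace these steps with one application of the triangle inequality, after which it only remains to multiply out a product. The resulting proof takes two paragraphs, uses no auxiliary theorem, and gives a stronger bound whose exponent in $H$ is optimal. It also applies in expectation to random minibatches. Finally, we reduce the proof of the other guarantee for RL-IF, its uniform approximation error, to a single induction.
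\end{abstract}

\section{Introduction}

Data attribution asks how a trained model would change if one training sample were withheld~\citep{koh2017}. For stochastic gradient descent (SGD), the change can be estimated by differentiating through the training run~\citep{hara2019,wang2024}. Online reinforcement learning (RL) adds a feedback loop, because a perturbed policy goes on to collect different data.

\citet{liu2026} capture this loop with RL-IF, an estimator made of an \emph{optimization effect} and a \emph{sampling effect}. Their main theorem (Theorem~3.1 there) bounds the gap that opens when the sampling effect is discarded. It is the theoretical basis for the cheaper estimator used in their data selection method.

However, the proof of this relative bound takes a detour through absolute ones. It bounds the sampling terms of a round by a geometric series, bounds the optimization operator from below, and needs two more inequalities to tame the ratio. The upper estimate assumes that every step expands and the lower estimate assumes that every step contracts. Curvature is therefore paid for twice.

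We avoid the detour by comparing the partial products of a round directly with the full product. Our contributions are the following:
\begin{itemize}
\item \textbf{A short proof of the accumulated gap bound (Section~\ref{sec:gap}).} One absorption step replaces the whole stage-wise analysis. The complete argument is Appendix~\ref{app:gap}.
\item \textbf{The optimal exponent and a minibatch version (Section~\ref{sec:consequences}).} The same proof removes the curvature from the exponent of $H$, and it controls the expected gap under minibatch noise.
\item \textbf{A single induction for the approximation error (Section~\ref{sec:error}).} Independently, we shorten the proof of Theorem~B.1 of \citet{liu2026} and reduce its constant.
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Online training.}
We use the model of \citet{liu2026}. Round $t$ starts at $\theta_t=\theta_t^{(0)}=\theta_{t-1}^{(M)}\in\mathbb R^d$, draws data from a density $P_t(\cdot\mid\theta_t)$, and takes $M$ steps on a loss $\ell$:
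\begin{equation}
\theta_t^{(j)}=\theta_t^{(j-1)}-\eta_t\,\E_t^{(j)}\big[\nabla\ell(\theta_t^{(j-1)},x)\big],\qquad j=1,\dots,M.
\label{eq:update}
\end{equation}
Here $\E_t^{(j)}$ averages $x$ either over a minibatch $D_t^{(j)}$ of size $b$ or, for \emph{population updates}, over $P_t(\cdot\mid\theta_t)$. The score is $\psi_t(x):=\nabla_\theta\log P_t(x\mid\theta_t)$. Norms are Euclidean for vectors and spectral for matrices.

\paragraph{Optimization and sampling operators.}
RL-IF propagates a perturbation by the recursion $\Delta_t^{(j)}=A_t^{(j)}\Delta_t^{(j-1)}+B_t^{(j)}\Delta_t^{(0)}$, where
\[
A_t^{(j)}:=I-\eta_t\,\E_t^{(j)}\big[\nabla^2\ell(\theta_t^{(j-1)},x)\big],
\qquad
B_t^{(j)}:=-\eta_t\,\E_t^{(j)}\big[\nabla\ell(\theta_t^{(j-1)},x)\,\psi_t(x)^\top\big].
\]
For a fixed round $t$, write $R_q:=A_t^{(M)}\cdots A_t^{(q+1)}$ for the partial products, with $0\le q\le M$ and $R_M=I$. The optimization-only operator and the full operator of the round are defined as
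\begin{equation}
A_t:=R_0,\qquad C_t:=A_t+\sum_{q=1}^M R_qB_t^{(q)}.
\label{eq:operators}
\end{equation}

\section{Bounding the Sampling Effect}

This section states the result to be proved, gives our stronger form of it, and draws two consequences from the new argument.

\subsection{Problem Formulation}
\label{sec:problem}

Fix rounds $k<T$ and let $H:=T-k$. For $k<t\le T$, the hypotheses are:
\begin{itemize}
\item[(A1)] $\ell$ is twice differentiable in $\theta$, with $\|\nabla\ell\|\le G$ and $\|\nabla^2\ell\|\le\Lambda$.
\item[(A2)] The score has second moment at most $L_{\max}$: $\E_t^{(j)}[(\psi_t^\top v)^2]\le L_{\max}$ for all $j$ and all unit vectors $v$. This holds in particular if $\E_t^{(j)}\|\psi_t\|^2\le L_{\max}$.
\item[(A3)] $\eta_t=\eta_0/(M(t-k))$, with $\eta_0\Lambda<1$.
\end{itemize}
Set
\[
\lambda:=\eta_0\Lambda,\qquad
\sigma:=\eta_0G\sqrt{L_{\max}},\qquad
\Gamma_H:=\frac{\|C_T\cdots C_{k+1}-A_T\cdots A_{k+1}\|}{\|A_T\|\cdots\|A_{k+1}\|}.
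\]
The main theorem of \citet{liu2026} asserts that $\Gamma_H\le e^\alpha H^\alpha-1$ with $\alpha:=\sigma/(1-\lambda)^2$.

\paragraph{The sampling hypothesis.}
The original statement also calls the family $P_t$ KL-smooth. Its proof uses the sampling hypotheses only through the inequality $\|B_t^{(j)}\|\le\eta_tG\sqrt{L_{\max}}$, and so does ours. We derive this inequality from (A2), where the moment is taken under the same average that defines $B_t^{(j)}$. Section~\ref{sec:consequences} treats the mixed case of minibatch operators and a population moment.

\subsection{The Gap Bound by Absorption}
\label{sec:gap}

The key observation is that the partial products of a round stay close to one another. If $m$ is the largest of their norms, then the path $R_0,R_1,\dots,R_M$ has length at most $\lambda m$. It starts at $A_t$, so
\[
m\le\|A_t\|+\lambda m .
\]
As $\lambda<1$, the last term can be absorbed into the left side. This bounds every term of~\eqref{eq:operators} by a multiple of $\|A_t\|$, with no need to know how large or small $\|A_t\|$ is.

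\begin{theorem}{Accumulated relative gap, sharpened}{gap}
Under (A1)--(A3),
\begin{equation}
\Gamma_H\;\le\;\prod_{h=1}^H\Big(1+\frac{\sigma}{h-\lambda}\Big)-1
\;\le\;(eH)^{\sigma/(1-\lambda)}-1
\;\le\;e^\alpha H^\alpha-1 .
\label{eq:gap}
\end{equation}
\end{theorem}

The outer inequality is the original theorem. Appendix~\ref{app:gap} gives the proof, and Table~\ref{tab:compare} shows which steps of the original argument it removes.

\begin{table}[h]
\centering\small
\caption{The two proofs of the gap bound. Both also use $\|B_t^{(j)}\|\le\eta_tG\sqrt{L_{\max}}$ and end with a harmonic sum.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Task & \citet{liu2026}, Appendices B.2--B.3 & This paper\\
\midrule
Bound $\|R_q\|$ & powers $(1+\eta_t\Lambda)^{M-q}$ & absorption\\
Sum over $q$ & geometric series & multiply by $M$\\
Make the bound relative & lower bound on $\|A_tv\|$ for all $v$ & not needed\\
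Remove the $M$-th powers & two Bernoulli-type inequalities & not needed\\
Combine the rounds & two telescoping identities, bound on $\|C_t\|$ & distributive law\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Sharpness and Minibatch Noise}
\label{sec:consequences}

\paragraph{Growth with the horizon.}
In the product in~\eqref{eq:gap}, curvature only shifts the index $h$. It therefore has no effect on the exponent of $H$.

\begin{proposition}{Optimal exponent}{sharp}
Under (A1)--(A3), $1+\Gamma_H\le e^{\sigma/(1-\lambda)}(eH)^\sigma$. For every admissible choice of $G,\Lambda,L_{\max},\eta_0,M$, there is an instance with $1+\Gamma_H\ge e^{-\sigma^2}H^\sigma$ for all $H$.
\end{proposition}

The worst-case exponent is thus exactly $\sigma$. For example, at $\eta_0\Lambda=1/2$ it is a quarter of $\alpha$. The proof is in Appendix~\ref{app:sharp}.

\paragraph{Random minibatches.}
If the operators use minibatches and only the population moment is bounded, no deterministic bound on $\Gamma_H$ is possible. To see this, take $d=M=b=H=1$, $\ell(\theta,x)=G\theta$ and $P_t(\cdot\mid\theta)=\mathcal N(\theta,1)$. Then $\Gamma_1=\eta_0G|x-\theta_{k+1}|$ is unbounded. In this setting the bound holds on average.

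\begin{proposition}{Expected gap under minibatch sampling}{random}
Assume (A1), (A3) and $\E_{x\sim P_t(\cdot\mid\theta_t)}\|\psi_t(x)\|^2\le L_{\max}$. Suppose that, given the history before round $t$, each entry of each minibatch $D_t^{(j)}$ has law $P_t(\cdot\mid\theta_t)$. Then~\eqref{eq:gap} holds with $\E\,\Gamma_H$ in place of $\Gamma_H$.
\end{proposition}

No independence within a round is required, so a buffer may be reused for several epochs. The proof is in Appendix~\ref{app:random}.

\section{Approximation Error of RL-IF}
\label{sec:error}

The second guarantee of \citet{liu2026} compares RL-IF with retraining. Give a sample $z^*\in D_k^{(l)}$ the weight $1-\varepsilon$ at step $(k,l)$, which moves $\theta_k^{(l)}$ by $\varepsilon\frac{\eta_k}{b}\nabla\ell(\theta_k^{(l-1)},z^*)$. As in their analysis, the rest of round $k$ keeps its minibatches, and later rounds use population updates. Each iterate becomes a curve $\theta_t^{(j)}(\varepsilon)$ on $[0,1]$. The leave-one-out parameter is $\widetilde\theta_T^{(M)}:=\theta_T^{(M)}(1)$, and the RL-IF perturbation $\Delta_T^{(M)}$ is the derivative of this curve at $0$.

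\begin{theorem}{Uniform approximation error}{error}
Assume (A1), that $\nabla^2\ell$ is $L_H$-Lipschitz in $\theta$, and that $\|\nabla_\theta\log P_t\|\le S$ and $\|\nabla_\theta^2\log P_t\|\le L_P$. Put $\Lb:=\Lambda+GS>0$ and $K:=L_H+\Lb S+GL_P$. If $M\Lb\eta_t\le1/H$ for $k\le t\le T$, then
\[
\big\|\widetilde\theta_T^{(M)}-\theta_T^{(M)}-\Delta_T^{(M)}\big\|
\le\frac{e^4}{H^2}\cdot\frac{G^2K}{M^2b^2\Lb^3}.
\]
\end{theorem}

The original proof yields $4e^6$ in place of $e^4/H^2$, although it too could retain the factor $H^{-2}$. It splits a Taylor remainder into three parts, bounds the perturbations, and unrolls an error recursion within rounds and then across them. We instead show that every update preserves a bound of the form ``speed at most $U$, acceleration at most $\kappa U^2$'', and apply Taylor's theorem once at the end. No error recursion is needed. The proof is in Appendix~\ref{app:error}.

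\section{Related Work}

\paragraph{Trajectory-based attribution.}
\citet{hara2019} estimate leave-one-out effects in SGD with products of step Jacobians, and bound the error for smooth losses. \citet{wang2024} describe this estimator through the interpolation in $\varepsilon$ used above and give an error bound uniform in the training length. In these works the data do not depend on the learner.

\paragraph{Attribution with policy-dependent data.}
The closest work is \citet{liu2026}. The model, the operators and the original forms of both theorems are theirs, and we know of no other proof of either. \citet{rege2026} separates replaying future data from collecting it afresh, and bounds the difference for small steps in a bandit model. \citet{gould2026} also split on-policy influence into a Hessian term and a score term, and extend the computation to AdamW.

\paragraph{Proof techniques.}
Our tools are classical, and the contribution lies in what they remove. Absorbing a maximum is the usual short-time estimate for differential equations. The bound for a product of relatively perturbed matrices is standard in rounding error analysis~\citep[Chapter~3]{higham2002}, and \citet{liu2026} obtain it by telescoping. We keep their bound on $B_t^{(j)}$ and their closing harmonic sum. Appendix~\ref{app:error} is close in spirit to the smoothness estimates for unrolled gradient steps in meta-learning~\citep{ji2020,fallah2020}.

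\section{Conclusion and Limitations}

The accumulated gap bound for RL-IF follows from one fact: within a round, no partial product of Jacobians is much larger than the full product. Using this fact directly shortens the proof and gives the optimal exponent.

Our results share the limitations of the original statements. First, $\Gamma_H$ is normalized by a product of norms, which can far exceed the norm of the product, so it does not bound the relative error of an individual score. Second, Theorem~\ref{thm:error} concerns population updates. Finally, the analysis covers SGD and does not address adaptive optimizers.

\appendix

\section{Detailed Theorem Derivations}

\subsection{Accumulated Relative Gap: Proof of Theorem~\ref{thm:gap}}
\label{app:gap}

\begin{proof}
Fix a round $t=k+h$ and let $m:=\max_{0\le q\le M}\|R_q\|$. Each of the $M$ increments $R_q-R_{q-1}=R_q(I-A_t^{(q)})$ has norm at most $m\eta_t\Lambda$. Since $R_0=A_t$ and $M\eta_t\Lambda=\lambda/h<1$, the triangle inequality gives
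\begin{equation}
m\le\|A_t\|+\frac{\lambda}{h}\,m,
\qquad\text{that is,}\qquad
m\le\frac{h}{h-\lambda}\,\|A_t\| .
\label{eq:absorb}
\end{equation}
(In particular $A_t\neq0$, as $m\ge\|R_M\|=1$.) For a unit vector $v$, Cauchy--Schwarz gives $\|B_t^{(q)}v\|\le\eta_tG\,\E_t^{(q)}|\psi_t^\top v|\le\eta_tG\sqrt{L_{\max}}=\sigma/(Mh)$. Hence, by~\eqref{eq:operators},
\[
\|C_t-A_t\|\le m\sum_{q=1}^M\|B_t^{(q)}\|\le\frac{\sigma}{h-\lambda}\,\|A_t\| .
\]

Now write each $C_t$ as $A_t+(C_t-A_t)$ and multiply out $C_T\cdots C_{k+1}$. Besides $A_T\cdots A_{k+1}$, there is one term for each nonempty set $J\subseteq\{1,\dots,H\}$, in which the rounds $k+h$ with $h\in J$ contribute the second summand. Bounding each term by the product of the norms of its factors,
\[
\Gamma_H\le\sum_{J\ne\emptyset}\ \prod_{h\in J}\frac{\sigma}{h-\lambda}
=\prod_{h=1}^H\Big(1+\frac{\sigma}{h-\lambda}\Big)-1
\le\exp\Big(\frac{\sigma}{1-\lambda}\sum_{h=1}^H\frac1h\Big)-1,
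\]
where the last step uses $1+u\le e^u$ and $h-\lambda\ge h(1-\lambda)$. Since $\sum_{h\le H}1/h\le\log(eH)$ and $\sigma/(1-\lambda)\le\alpha$, this proves~\eqref{eq:gap}.
\end{proof}

\subsection{Uniform Approximation Error: Proof of Theorem~\ref{thm:error}}
\label{app:error}

\begin{proof}
Let $\kappa:=2K/\Lb$. Call a curve $y:[0,1]\to\mathbb R^d$ \emph{$U$-regular} if $\|y'\|\le U$ and $y'$ is $\kappa U^2$-Lipschitz. This property persists when $U$ increases. We claim that if all iterates so far are $U$-regular, then the next one, computed with step size $\eta_t$, is $(1+\eta_t\Lb)U$-regular.

Let $y$ be the current iterate and $z$ the iterate at the start of the round. By~\eqref{eq:update}, the next iterate is $y-\eta_tw$, where
\[
w(\varepsilon):=\int gp\,d\mu(x),\qquad g:=\nabla\ell(y(\varepsilon),x),\qquad p:=P_t(x\mid z(\varepsilon)),
\]
and $\mu$ is the reference measure of the densities. In round $k$, take instead $p\equiv1$ and $\mu$ uniform on the minibatch. For each $x$, both $g$ and $p$ have Lipschitz derivatives in $\varepsilon$. The chain rule gives, with second derivatives taken almost everywhere,
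\[
\|g'\|\le\Lambda U,\quad
\|g''\|\le(L_H+\Lambda\kappa)U^2,\quad
|p'|\le SUp,\quad
|p''|\le(S^2+L_P+S\kappa)U^2p .
\]
By the product rule, $\|g\|\le G$ and $\Lambda S\le K$,
\[
\|(gp)'\|\le\Lb Up,\qquad
\|(gp)''\|\le(K+\Lambda S+\Lb\kappa)U^2p\le2\Lb\kappa U^2p .
\]
We may differentiate $w$ under the integral because $p(\varepsilon)\le e^{SU}p(0)$. As $\int p\,d\mu=1$, we get $\|w'\|\le\Lb U$ and, for $u<v$,
\[
\|w'(v)-w'(u)\|\le2\Lb\kappa U^2\int\!\!\int_u^vp\,d\varepsilon\,d\mu=2\Lb\kappa U^2(v-u).
\]
So $y-\eta_tw$ has speed at most $(1+\eta_t\Lb)U$, and its derivative has Lipschitz constant at most $(1+2\eta_t\Lb)\kappa U^2\le\kappa(1+\eta_t\Lb)^2U^2$. This is the claim.

The iterates up to step $(k,l)$ are affine in $\varepsilon$ with speed at most $\eta_kG/b$. By induction, the final iterate is $U$-regular with
\[
U=\frac{\eta_kG}{b}\exp\Big(\sum_{t=k}^TM\eta_t\Lb\Big)\le\frac{e^2G}{MbH\Lb},
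\]
because the sum is at most $(H+1)/H\le2$. Taylor's theorem bounds the error by $\kappa U^2/2=KU^2/\Lb$, which gives the stated bound.
\end{proof}

\section{Additional Details on the Gap Bound}

\subsection{Optimal Exponent: Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
For $h\ge2$ we have $h-\lambda\ge h-1$, so $\sum_{h\le H}1/(h-\lambda)\le1/(1-\lambda)+\log(eH)$. The upper bound now follows from the first inequality in~\eqref{eq:gap}.

For the lower bound, let $d=1$, $x\in\{-1,1\}$, $c:=\sqrt{L_{\max}}$, and
\[
\ell(\theta,x)=-G\theta x,\qquad P_t(x\mid\theta)=\frac{e^{c\theta x}}{2\cosh(c\theta)} .
\]
The Hessian of $\ell$ vanishes, and the score $c(x-\tanh(c\theta))$ has second moment $c^2/\cosh^2(c\theta)\le L_{\max}$. Population updates started at $\theta_{k+1}=0$ stay at $0$. There $A_t^{(j)}=1$ and $B_t^{(j)}=\eta_tGc$, so $C_{k+h}=1+\sigma/h$. Using $\log(1+u)\ge u-u^2/2$ for $u\ge0$ and $\sum_h h^{-2}\le2$,
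\[
1+\Gamma_H=\prod_{h=1}^H\Big(1+\frac\sigma h\Big)\ge e^{-\sigma^2}H^\sigma . \qedhere
\]
\end{proof}

\subsection{Random Minibatches: Proof of Proposition~\ref{prop:random}}
\label{app:random}

\begin{proof}
For $t=k+h$, put $X_t:=\frac{h}{h-\lambda}\sum_q\|B_t^{(q)}\|$. Inequality~\eqref{eq:absorb} does not use (A2), so $\|C_t-A_t\|\le X_t\|A_t\|$ on every run. Multiplying out as in Appendix~\ref{app:gap} gives $1+\Gamma_H\le\prod_t(1+X_t)$.

Let $\mathcal F_t$ be the history before round $t$. Since $\|B_t^{(q)}\|\le\frac{\eta_tG}{b}\sum_{x\in D_t^{(q)}}\|\psi_t(x)\|$, Cauchy--Schwarz gives $\E[X_t\mid\mathcal F_t]\le\sigma/(h-\lambda)$. The factors of earlier rounds are nonnegative and $\mathcal F_t$-measurable. Conditioning successively on $\mathcal F_T,\dots,\mathcal F_{k+1}$ yields $1+\E\,\Gamma_H\le\prod_{h\le H}(1+\sigma/(h-\lambda))$. The other inequalities in~\eqref{eq:gap} are deterministic.
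\end{proof}

\end{document}
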